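# Tractable Functions on Continuous Domains: beyond Convexity and Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex functions and submodular functions are the two standard classes of continuous functions that are stable under sums and can be minimized globally in polynomial time. In this paper, we characterize the families of cost functions whose sums can be minimized efficiently. In particular, (a) for every family of continuous functions on a compact metric space, we prove that either the relaxation to probability measures based on optimal transport is always exact, or the minimum is NP-hard to approximate. The first case holds exactly when symmetric problems have symmetric solutions. This extends the Thapper–Živný dichotomy from finite sets to all compact domains. We then (b) define submodularity with respect to an arbitrary cone, which covers convex and submodular functions and needs no lattice, and (c) show that gradient descent on a chain of coupled copies minimizes such functions globally with polynomially many gradient evaluations. Finally, (d) for smooth translation-invariant problems with quadratic data and coupling terms, we prove that there is no other tractable class unless P = NP. With scalar variables only convexity and submodularity remain, while new classes appear with vector variables.

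## 1 Introduction

Many problems in machine learning and signal processing ask for the minimum of a sum of terms, each depending on a few continuous variables. Such problems can be solved globally when all terms are convex. Bach [2] showed that this is also possible when all terms are submodular. He replaces each variable by a probability measure and each term by an optimal transport cost, and proves that the resulting convex problem is exact. Faster algorithms for this class were later given in [1].

There are thus two classes of simple functions, neither containing the other, and the discussion in [2] raises the question of how they are related. Our goal is to explain what they have in common and to find which other classes exist.

**Finite domains.** When variables take finitely many values, the answer is known. Kolmogorov, Thapper and Živný [11] characterized the families for which the basic linear programming relaxation is exact, and Thapper and Živný [17] proved that all other finite-valued families are NP-hard. This dichotomy cannot be transferred by discretization. For example, the convex function $(x+y-1)^2$ leads to an NP-hard problem on the grid $\{0,1/k,\dots,1\}$ for every odd $k$.

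**Continuous domains.** Conditions for the exactness of local relaxations are given in [15, 18, 19]. Complexity results are known for certain piecewise linear functions [5], and for functions that depend only on the order of their arguments [4]. We are not aware of a previous dichotomy for continuous functions. In imaging, problems with arbitrary unary terms and convex couplings can be solved exactly for scalar labels [10], whereas the relaxations used for vector labels are not exact in general [16].

Our contributions are as follows.

- In Section 3, we prove a dichotomy for all families of continuous functions on compact metric spaces (Theorem 1). Unless P = NP, the relaxation of [2] solves every family that can be solved at all. For finite sets, this gives a short new proof of the theorem of [17].
- In Section 4, we define submodularity with respect to a cone. We show that an elastic chain of copies of such a function has no bad stationary points, and deduce a polynomial algorithm that uses only gradients (Theorems 2 and 3). The function need not be a sum of small terms.
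- In Section 5, we classify smooth translation-invariant problems with variables in $\mathbb R^d$ and quadratic couplings (Theorem 4). They are NP-hard unless they split into a convex part and a part which is submodular for some cone.

We use basic convex analysis [6] and the inapproximability of the maximum cut [8]. All other arguments are given in full.

## 2 Families of functions

In Sections 2 and 3, $\mathcal X$ is a compact metric space, and its powers carry the maximum metric.

### 2.1 Definition

A *family* $\mathcal F$ is any set of continuous functions $f:\mathcal X^k\to\mathbb R$, where $k$ may depend on $f$. An *instance* is a function on $\mathcal X^n$ given as
$$H(x)=\sum_t w_t\, f_t(x_{I_t}).\tag{1}$$
Here the sum is finite, $f_t\in\mathcal F$, the weights $w_t\ge0$ are rational, and $I_t$ is a tuple of indices, possibly with repetitions. We write $w(H)=\sum_t w_t$.

We call $\mathcal F$ *hard* if, for some finite subfamily and some $\varepsilon_0>0$, it is NP-hard to compute $\min H$ within $\varepsilon_0 w(H)$.

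**Relaxation to measures.** For probability measures $\mu_1,\dots,\mu_k$ on $\mathcal X$, let $\bar f(\mu_1,\dots,\mu_k)$ be the minimum of $\int f\,d\gamma$ over all couplings $\gamma$ of these measures. This is the convex closure of [2]. The relaxed value of an instance is
$$\mathrm{rel}(H)=\inf_{\mu_1,\dots,\mu_n}\ \sum_t w_t\,\bar f_t(\mu_{I_t}).\tag{2}$$
This is a convex problem, and Dirac measures show that $\mathrm{rel}(H)\le\min H$.

**Definition 1 (Symmetry breaking).** The family $\mathcal F$ *breaks symmetry* if it has an instance $G$ on $\mathcal X^n\times\mathcal X^n$ such that $G(x,y)=G(y,x)$ for all $x,y$, and
$$\min_{x,y}G(x,y)<\min_x G(x,x).$$

### 2.2 Examples

- **Convex functions** on a convex set do not break symmetry, since we may average the minimizers $(x,y)$ and $(y,x)$.
- **Submodular functions** on a subset of $\mathbb R$ do not break symmetry, since we may take the componentwise minimum of $(x,y)$ and $(y,x)$.
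- **Inner products** $\langle x,y\rangle$ on a sphere break symmetry. On the unit sphere of an infinite-dimensional Hilbert space, their sums are nevertheless minimized by semidefinite programming. Compactness is therefore needed for the dichotomy.

## 3 Dichotomy on compact domains

### 3.1 Exactness of the relaxation

We first show that symmetry breaking is the only obstacle to exactness. The leave-one-out induction in step (3) is adapted from [11], with a convexity argument in place of their analysis of a finite set of maps.

**Proposition 1 (Exactness).** *We have $\mathrm{rel}(H)=\min H$ for all instances if and only if $\mathcal F$ does not break symmetry.*

**Proof.** Suppose that $G$ breaks symmetry, and let $(x,y)$ minimize it. The measures $\mu_i=\frac12(\delta_{x_i}+\delta_{y_i})$ show that the instance $z\mapsto G(z,z)$ has relaxed value at most $\min G$. This is less than its minimum.

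Now assume that $\mathcal F$ does not break symmetry. An *$m$-table* $X$ gives each variable $i$ a list $X_i(1),\dots,X_i(m)\in\mathcal X$. For a term with $I_t=(i_1,\dots,i_k)$ and for $\mathbf j\in\{1,\dots,m\}^k$, put
$$A^X_t[\mathbf j]=f_t\big(X_{i_1}(j_1),\dots,X_{i_k}(j_k)\big).$$
A *matching* is a set $P$ of $m$ such tuples $\mathbf j$, any two of which differ in every coordinate. Define
$$r_m(H)=\min_X\ \sum_t w_t\,\min_P\ \frac1m\sum_{\mathbf j\in P}A^X_t[\mathbf j].$$

(1) *We have $\mathrm{rel}(H)\ge\inf_{m\ge2} r_m(H)$.* Push all measures and couplings in Eq. (2) to a fine finite net, which changes the cost arbitrarily little. On the net, the relaxation is a linear program with integer constraint coefficients, so it has a rational optimal solution. A solution with common denominator $m$ is given by an $m$-table and one matching per term.

It remains to prove that $r_m(H)\ge\min H$ for all $m\ge2$ and all $H$.

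(2) *The case $m=2$.* Write $x_i=X_i(1)$ and $y_i=X_i(2)$. For fixed matchings, the cost is $\frac12[G(x,y)+G(y,x)]$, where $G$ is an instance with $G(x,x)=H(x)$. This cost is a symmetric instance, so its minimum is $\min H$.

(3) *From $m-1$ to $m\ge3$.* Let $\mathcal K$ be the convex hull of the arrays $A^X=(A_t^X)_t$ over all $m$-tables. It is compact. Define
$$(\Lambda A)_t[\mathbf j]=\min_{P\ni\mathbf j}\ \frac1{m-1}\sum_{\mathbf l\in P\setminus\{\mathbf j\}}A_t[\mathbf l].$$
We claim that for every $A\in\mathcal K$ there is $A'\in\mathcal K$ with $A'\le\Lambda A$ entrywise. Since $\Lambda$ is concave, we may assume $A=A^X$. If the claim fails, separation gives rational weights $c\ge0$ with
$$\min_{X'}\ \langle c,A^{X'}\rangle>\langle c,\Lambda A^X\rangle .$$
The left side is the minimum of an instance $H'$ in the variables $(i,j)$. Giving the variable $(i,j)$ the list $(X_i(l))_{l\ne j}$ shows that $r_{m-1}(H')$ is at most the right side. This contradicts the induction hypothesis.

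Start from $A^0=A^X$ for an optimal table, and choose $A^{s+1}\le\Lambda A^s$ in $\mathcal K$. Let $A\in\mathcal K$ be a limit point of the Cesàro averages of this sequence. For every term $t$ and matching $P$,
$$\sum_{\mathbf j\in P}A_t[\mathbf j]\le\sum_{\mathbf j\in P}A^0_t[\mathbf j],\qquad A_t[\mathbf j]\le\frac1{m-1}\sum_{\mathbf l\in P\setminus\{\mathbf j\}}A_t[\mathbf l]\quad(\mathbf j\in P).$$
The second inequality, applied to the largest entry, shows that $A_t$ is constant on each matching.

Two tuples that differ in every coordinate lie in a common matching. Since $m\ge3$, any two tuples differ in every coordinate from a common third one. Hence $A_t$ is constant, and the first inequality gives $\sum_t w_tA_t[1,\dots,1]\le r_m(H)$. The left side is an average of values of $H$. ∎

### 3.2 Gadgets

A *gadget* is a function $g(x)=\text{constant}+\min_zJ(x,z)$, where $J$ is an instance. Gadgets are continuous and bounded below. They are stable under nonnegative rational combinations, renaming of variables and partial minimization. This subsection uses only these properties, and will also be applied to $\mathcal X=\mathbb R^d$ in Section 5.

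A nonempty compact set $S\subset\mathcal X^r$ is *enforceable* if, for every open $U\supset S$ and every $\eta>0$, there is a gadget $P\ge0$ with $P\le\eta$ on $S$ and $P\ge1$ outside $U$. We call $P$ a *penalty*. By scaling, the constant $1$ may be replaced by any other. A function on a compact set is *available* if it is a uniform limit of gadgets on that set.

**Lemma 1 (Operations on enforceable sets).**

*(a) Finite products, projections and nonempty countable intersections of enforceable sets are enforceable.*

*(b) If $u$ is available on an enforceable set $S$, then $\arg\min_Su$ is enforceable.*

*(c) If $S$ is compact, $S'$ is enforceable and $u$ is available on $S\times S'$, then $\min_{y\in S'}u(\cdot,y)$ is available on $S$.*

*(d) Let $\mathcal X=\mathbb R^d$, and let $g(x,y)$ be a gadget that tends to $+\infty$ with $\|y\|$, uniformly for bounded $x$. If $S$ is enforceable, so is the set of minimizers of $g$ on $S\times\mathcal X^k$. The variables $x$ may be absent.*

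**Proof.** (a) For products and finite intersections, add penalties for sufficiently small neighborhoods. For projections, minimize a penalty over the discarded variables. Finally, an open set that contains a countable intersection of compact sets contains a finite subintersection.

(b) Assume $\min_Su=0$, and let $U$ be an open set containing the minimizers. Choose a rational $c>0$ with $u>c$ on $S\setminus U$, and a gadget $g'$ with $u<g'\le u+\eta$ on $S$. The open set
$$O=\{g'>0\}\cap\big(U\cup\{g'>c\}\big)$$
contains $S$. Take a penalty with $P\le\eta$ on $S$ and $P\ge c-\inf g'$ outside $O$. Then $(g'+P)/c$ is nonnegative, at least $1$ outside $U$, and at most $2\eta/c$ on the minimizers.

(c) We may assume that $u$ is a gadget. There is a neighborhood $V$ of $S'$ such that $u(x,y)\ge\min_{S'}u(x,\cdot)-\eta$ on $S\times V$. Take a penalty with $P\le\eta$ on $S'$ and $P\ge\max_{S\times S'}u-\inf u$ outside $V$. On $S$, the gadget $\min_y[u(x,y)+P(y)]$ is within $\eta$ of the required function.

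(d) Normalize the minimum to zero and argue as in (b) with $g'=g+\eta$. By coercivity and compactness, $O$ contains $V\times\mathcal X^k$ for some neighborhood $V$ of $S$. Use a penalty for $S$ and $V$. ∎

For a graph with edge set $E$, let $\mathrm{uncut}(E)$ be the least number of edges left uncut by a bipartition. Approximating the maximum cut within any factor above $16/17$ is NP-hard [8], and the maximum cut is at least $|E|/2$. It is therefore NP-hard to compute $\mathrm{uncut}(E)$ within $|E|/100$.

**Lemma 2 (Reduction from cuts).** *Let $S$ be enforceable, and let $c:S\times S\to[0,1]$ be available. Suppose that, for every graph,*
$$\min_{p_i\in S}\ \sum_{ij\in E}c(p_i,p_j)=\mathrm{uncut}(E).$$
*Then $\mathcal F$ is hard.*

**Proof.** Let $\pi(p)$ be a nearest point of $S$ to $p$, and let $c'$ be a gadget within $\eta$ of $c$ on $S\times S$. For $p,p'$ in a small neighborhood $U$ of $S$, we have $c'(p,p')\ge c(\pi(p),\pi(p'))-2\eta$. Take a penalty with $P\le\eta$ on $S$ and $P\ge1-\inf c'$ outside $U$, and put
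$$g(p,p')=c'(p,p')+P(p)+P(p').$$
Then $g(p,p')\ge c(\pi(p),\pi(p'))-2\eta$ everywhere, and $g\le c+3\eta$ on $S\times S$. Thus $\min\sum_{ij\in E}g(p_i,p_j)$ is within $3\eta|E|$ of $\mathrm{uncut}(E)$. For $\eta=1/1000$, one copy of this fixed gadget per edge gives an instance of weight $O(|E|)$. ∎

### 3.3 Fixing variables

We will need to fix variables at prescribed points. The next lemma plays the role of the reduction to cores in [17].

**Lemma 3 (Constants).** *Let $\mathcal F$ be finite. There is a countable set $Z\subset\mathcal X$, with closure $\mathcal Y$, such that:*

*(a) every instance has the same minimum on $\mathcal Y$ as on $\mathcal X$, even when some variables are fixed at points of $Z$;*

*(b) if the family $\mathcal F'$ on $\mathcal Y$, obtained from $\mathcal F$ by fixing any number of arguments at points of $Z$, is hard, then $\mathcal F$ is hard.*

**Proof.** There are countably many instances $J(z_1,\dots,z_r,x)$ with designated variables $z$. List them so that each appears infinitely often. We construct enforceable sets $S_l\subset\mathcal X^{r_l}$ on which all gadgets are constant, starting with $r_0=0$.

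At stage $l$, take the next listed instance $J$ with $r\le r_l$, and let $n$ be the number of its other variables. In $S_l\times\mathcal X^n$, keep the minimizers of $J$. Then run through all gadgets in $r_l+n$ variables, which are countable up to additive constants, and each time keep only the minimizers within the current set. By Lemma 1, the intersection $S_{l+1}$ of these sets is enforceable.

By compactness, there is an infinite sequence $s$ whose prefix of length $r_l$ lies in $S_l$ for every $l$. Let $Z$ be the set of its entries. The entries added for $J$ minimize $J(s_1,\dots,s_r,\cdot)$, which proves (a).

For (b), a finite subfamily of $\mathcal F'$ uses only a prefix $\hat s\in S_l$. Its instances have the form $J(\hat s,\cdot)$. The gadget $J^*(z)=\min_xJ(z,x)$ is constant on $S_l$. It has modulus of continuity $w(J)\,\omega$, where $\omega$ is a common bounded modulus for $\mathcal F$.

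Choose $\delta$ with $\omega(\delta)\le\eta$. Choose a penalty with $P\le\eta$ on $S_l$ and $P\ge\sup\omega$ outside the $\delta$-neighborhood of $S_l$. This penalty does not depend on $J$, and
$$\Big|\min_z\,[J^*(z)+w(J)P(z)]-J^*(\hat s)\Big|\le\eta\, w(J).$$
Up to a fixed multiple of $w(J)$, the minimum on the left is that of an instance of $\mathcal F$ of weight $O(w(J))$. Taking $\eta$ small gives the reduction. ∎

### 3.4 From symmetry breaking to cuts

On a continuous domain, the broken symmetric solutions may form a continuum with no apparent Boolean variable. We obtain Boolean variables from the following lemma, whose hypothesis is a form of the wave equation.

**Lemma 4 (Decomposition of seminorms).** *Let $\nu$ be a seminorm on $\mathbb R^m$, with basis $e_1,\dots,e_m$. Suppose that $\nu(a+\tau e_i)+\nu(a-\tau e_i)$ does not depend on $i$, for all $a$ and $\tau$. Then there are coefficients $\theta_\xi\ge0$ such that*
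$$\nu(a)=\sum_{\xi\in\{-1,1\}^m}\theta_\xi\,|\langle\xi,a\rangle|.$$

**Proof.** We use induction, the case $m=1$ being clear. For $v\in\mathbb R^m$, define
$$\nu_v(a)=\lim_{\tau\to\infty}\Big[\tfrac12\nu(a+\tau v)+\tfrac12\nu(a-\tau v)-\tau\nu(v)\Big]=\tfrac12\nu'(v;a)+\tfrac12\nu'(v;-a),$$
where $\nu'$ is the directional derivative. This is a seminorm that vanishes at $v$. It satisfies the hypothesis of the lemma, which is preserved by translations, averages, additive constants and limits. The seminorm $\nu_{e_i}$ does not depend on $i$, so it vanishes on a basis and is zero.

Put $v_\pm=e_1\pm e_2$. The hypothesis at the point $a+\tau e_1$ gives
$$\nu(a)+\nu(a+2\tau e_1)=\nu(a+\tau v_+)+\nu(a+\tau v_-).$$
Average over $\pm\tau$, subtract the same identity at $a=0$, and let $\tau\to\infty$. We obtain $\nu=\nu_{v_+}+\nu_{v_-}$. Finally,
$$\nu_{v_\pm}(a)=\nu_{v_\pm}(0,\,a_2\mp a_1,\,a_3,\dots,a_m),$$
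and the induction hypothesis applies to both terms. ∎

**Proposition 2 (Hardness with constants).** *Let $\mathcal F$ be countable and stable under fixing arguments at the points of a dense set. If $\mathcal F$ breaks symmetry, then it is hard.*

**Proof.** By uniform continuity, fixing arguments of a gadget at arbitrary points gives an available function. Let $G$ break symmetry, and write $\bar p=(y,x)$ for $p=(x,y)$.

(1) *A set on which all symmetric gadgets are constant.* Enumerate the gadgets $g_1,g_2,\dots$ in the variables $p$, up to additive constants. Start from $\arg\min G$, and successively keep the minimizers of $g_j(p)+g_j(\bar p)$. The intersection $M$ of these sets is enforceable and invariant under $p\mapsto\bar p$. For every available function $u$ on $M$,
$$u(p)+u(\bar p)\ \text{ is constant on }M.\tag{3}$$

(2) *An odd kernel.* For $p=(x,y)$ and $q=(x',y')$ in $M$, let
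$$h(p,q)=G(x,y')+G(y,x').$$
We have $h(\bar p,q)=h(p,\bar q)$. By Eq. (3), applied in each argument, $h(p,q)+h(\bar p,q)$ is a constant $2\kappa$. The functions $b_p=\kappa-h(p,\cdot)$ on $M$ therefore satisfy
$$b_{\bar p}=-b_p,\qquad b_p(\bar q)=-b_p(q).$$
They are nonzero, because
$$h(p,p)=2\min G<G(x,x)+G(y,y)=h(p,\bar p).$$

(3) *A norm.* Any $v$ in the linear span of the $b_p$ is a nonnegative combination of them. It is odd, so $\|v\|_\infty=\max_Mv$. For $\tau\ge0$, the function
$$p\ \mapsto\ -\|v+\tau b_p\|_\infty=\min_{q\in M}\,[-v(q)+\tau h(p,q)]-\tau\kappa$$
is available by Lemma 1(c). By Eq. (3),
$$\|v+\tau b_p\|_\infty+\|v-\tau b_p\|_\infty\ \text{ does not depend on }p.\tag{4}$$
In particular, $\|b_p\|_\infty$ is a constant $\rho>0$.

(4) *Cuts.* Define
$$c(p,p')=1-\frac{\|b_p-b_{p'}\|_\infty}{2\rho}\in[0,1].$$
Since $b_p-b_{p'}=b_p+b_{\bar p'}$, Lemma 1(c) shows that $c$ is available on $M\times M$.

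Given $p_1,\dots,p_m\in M$, Eq. (4) allows us to apply Lemma 4 to $\nu(a)=\|\sum_ia_ib_{p_i}\|_\infty/\rho$. Since $\nu(e_1)=1$, the coefficients $\theta_\xi$ define a random sign vector $\xi$, and
$$c(p_i,p_j)=1-\tfrac12\nu(e_i-e_j)=\mathbb P(\xi_i=\xi_j).$$
Thus $\sum_{ij\in E}c(p_i,p_j)\ge\mathrm{uncut}(E)$. Equality is attained by assigning $p$ and $\bar p$ to the two sides of an optimal cut. Lemma 2 concludes the proof. ∎

**Theorem 1 (Dichotomy).** *Let $\mathcal F$ be any family of continuous functions on a compact metric space.*

*(a) If $\mathcal F$ does not break symmetry, then $\mathrm{rel}(H)=\min H$ for every instance. For each finite subfamily and each fixed $\varepsilon>0$, a point with value at most $\min H+\varepsilon w(H)$ can be found in polynomial time. If the functions are Lipschitz and $\mathcal X\subset\mathbb R^d$, then $\min H$ is given within $\varepsilon w(H)$ by a linear program of size polynomial in $1/\varepsilon$ and in the size of $H$.*

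*(b) If $\mathcal F$ breaks symmetry, then it is hard.*

**Proof.** (a) Exactness is Proposition 1. Restrict the measures in Eq. (2) to a $\delta$-net. The value of the resulting linear program is at least $\mathrm{rel}(H)=\min H$. Rounding a minimizer to the net shows that it is at most $\min H+\omega(\delta)w(H)$, where $\omega$ is a modulus of continuity of the subfamily. In the Lipschitz case, the net has $O(\varepsilon^{-d})$ points.

To find a point, we merge variables as in [14]. Round each optimal $\mu_i$ to one of finitely many measures on the net, with error at most $\eta$ in total variation. This changes the relaxed cost by $O(\eta w(H))$. Identify the variables with equal rounded measures. By exactness, the new instance has minimum at most $\min H+O(\eta+\omega(\delta))w(H)$. It has a bounded number of variables, so it can be solved by exhaustive search on the net.

(b) Keep only the finitely many functions of a symmetry-breaking instance. By Lemma 3(a), the family $\mathcal F'$ on $\mathcal Y$ also breaks symmetry. It is hard by Proposition 2, and Lemma 3(b) applies. ∎

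## 4 Submodularity with respect to a cone

We now look for the tractable classes explicitly. From here on, we work in Euclidean spaces, and $\|\cdot\|$ is the Euclidean norm.

### 4.1 Definition

Let $C$ be a *proper* cone, that is, closed, convex, pointed and with nonempty interior. Let $C^*$ be its dual cone. We write $x\preceq y$ when $y-x\in C$, and $[a,b]=\{x:a\preceq x\preceq b\}$.

**Definition 2 (Cone-submodularity).** A differentiable function $H$ on a convex set is *$C$-submodular* if
$$\langle\nabla H(x+p)-\nabla H(x),\,q\rangle\le0\tag{5}$$
whenever $p\in C$, $q\in C^*$, $\langle p,q\rangle=0$, and $x$ and $x+p$ are in the domain.

On the whole space, this is equivalent to
$$H(x+p)+H(x+q)\ge H(x)+H(x+p+q)$$
for the same pairs $p,q$. Eq. (5) is the classical quasi-monotonicity condition for $-\nabla H$, under which the gradient flow preserves the order [9]. For self-dual cones, it is the usual submodular inequality with the lattice-like operations of [7] in place of minimum and maximum. The order is a lattice only when $C$ is simplicial, so the threshold constructions of [2] do not apply in general.

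**Operations.** Nonnegative combinations and translations preserve Eq. (5), and so does adding any multiple of $\|x\|^2$. For a product cone $C^n$, orthogonality of $p$ and $q$ means that $\langle p_i,q_i\rangle=0$ for all $i$. Hence a $C^k$-submodular function applied to any $k$ of the $n$ variables is $C^n$-submodular. The coupling $\|x_i-x_j\|^2$ is $C^n$-submodular for every $C$, since
$$\langle p_i-p_j,\,q_i-q_j\rangle=-\langle p_i,q_j\rangle-\langle p_j,q_i\rangle\le0.$$

### 4.2 Examples

- **Orthant.** For $C=\mathbb R_+^n$, we obtain the usual submodular functions.

- **Second-order cone.** Let $C=\{(t,y):t\ge\|y\|\}$. The nonzero orthogonal pairs are $p=a(1,u)$ and $q=b(1,-u)$, with $\|u\|=1$ and $a,b>0$. A function of $y$ alone is therefore $C$-submodular if and only if it is convex.

- **Perturbed valleys.** For the same cone in $\mathbb R^d$, the function $\|y\|^2+\varphi(t,y)$ is $C$-submodular for *every* $\varphi$ with $1$-Lipschitz gradient. Indeed, the two terms contribute $-2ab$ and at most $2ab$ to Eq. (5). For $d\ge3$, no orthonormal basis $(v_i)$ makes all these functions submodular. This would require $2\langle v_i,e\rangle\langle v_j,e\rangle\ge1$ for all $i\ne j$, where $e=(1,0)$.

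- **Semidefinite cone.** On symmetric matrices, $\frac12\|X\|^2-\Psi(X)$ is $C$-submodular whenever $\nabla\Psi$ preserves the Loewner order. Up to sign and scaling, the replica-symmetric potentials of low-rank matrix estimation [13] have this form.

### 4.3 Gradient descent on a chain

Let $e$ be a unit vector and $0<\alpha\le1$. We say that $(C,e)$ is *$\alpha$-conditioned* if $C$ contains the ball of radius $\alpha$ around $e$, and some unit vector $e^*$ satisfies $\langle e^*,v\rangle\ge\alpha\|v\|$ on $C$. Every proper cone has this property for some $e$ and $\alpha$. We use two consequences.

- At every $v\in\partial C$, there is $q\in C^*$ with $\langle q,v\rangle=0$, $\langle q,e\rangle=1$ and $\|q\|\le1/\alpha$. We call $q$ a *normal* at $v$.
- If $x\in[a,b]$, then $\|x-a\|+\|b-x\|\le\langle e^*,b-a\rangle/\alpha$. The same quantity therefore bounds the diameter of $[a,b]$.

We first minimize $H$ on an order interval, normalized to be $[0,e]$. A *chain* is a sequence $x_0=0,\,x_1,\dots,\,x_N=e$ of points of $[0,e]$, which need not be ordered. For $\delta>0$, its energy is
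$$\Phi(x)=\sum_{j=1}^{N-1}\Big[H(x_j)+\frac\delta2\|x_j-c_j\|^2\Big]+\frac D2\sum_{j=0}^{N-1}\|x_{j+1}-x_j\|^2,$$
where $c_j=\big(\frac14+\frac j{2N}\big)e$ and $D=\delta^2N^2$. Let $x^0_j=(j/N)e$ be the straight chain.

Coupling copies along a line is the idea of spatial coupling in coding theory [12, 20], where the order is componentwise and the desired state is imposed at the boundary. Here the minimizer is unknown. Our proof uses a discrete form of the sliding method [3].

**Theorem 2 (Stationary chains are globally optimal).** *Let $(C,e)$ be $\alpha$-conditioned. Let $H$ be $C$-submodular on $[0,e]$, with $1$-Lipschitz gradient and $\nabla H(0)\preceq0\preceq\nabla H(e)$. Let $0<\delta\le1/2$ and $N\ge600\,\alpha^{-4}\delta^{-6}$, with $\delta N$ an integer, and put $\sigma=3/(\alpha\delta\sqrt N)$.*

*(a) Every chain with $\Phi(x)\le\Phi(x^0)$ and $\|\nabla\Phi(x)\|\le\sigma$ satisfies*
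$$\frac1{N-1}\sum_{j=1}^{N-1}H(x_j)\le\min_{[0,e]}H+\frac{10\,\delta}{\alpha^2}.$$

*(b) Gradient descent on $\Phi$, started at $x^0$ with step size $1/(6D)$, stays in $[0,e]$ and reaches such a chain within $N^4$ iterations.*

**Proof.** Assume $\min H=0$. The choice of $N$ gives $\sigma<\alpha\delta^2/8$. Write
$$g_j(u)=\nabla H(u)+\delta(u-c_j),\qquad\Delta x_j=x_{j-1}-2x_j+x_{j+1},$$
so that $\nabla_j\Phi(x)=g_j(x_j)-D\Delta x_j$. For $0\le j\le N$, the map $g_j$ is $2$-Lipschitz and satisfies Eq. (5) in place of $\nabla H$. Moreover, $g_j(e)\succeq\frac\delta4e$ and $g_j(0)\preceq-\frac\delta4e$.

(1) *Basic bounds.* The interval has diameter at most $1/\alpha$, and
$$\alpha\|\nabla H(e)\|\le\langle e^*,\nabla H(e)-\nabla H(0)\rangle\le1.$$
Thus $\|\nabla H\|\le2/\alpha$, $\|g_j\|\le3/\alpha$ and $H\le2/\alpha^2$ on $[0,e]$. It follows that $\Phi(x^0)\le3N/\alpha^2$. Call a chain *fine* if $\|x_{j+1}-x_j\|\le\sigma$ for all $j$. Every chain with $\Phi(x)\le\Phi(x^0)$ is fine, since all terms of $\Phi$ are nonnegative.

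(2) *A gradient step from a fine chain stays in $[0,e]$.* By continuity, after mixing slightly with $x^0$, we may assume that $x_1,\dots,x_{N-1}$ are interior points. The step moves $x_j$ by at most $(2D\sigma+3/\alpha)/(6D)\le\sigma$.

Suppose that this move meets the boundary, first at $u=x_j-\gamma\nabla_j\Phi(x)$ with $0<\gamma\le1/(6D)$. By symmetry, assume $e-u\in\partial C$, and let $q$ be a normal there. By Eq. (5),
$$\langle q,g_j(x_j)\rangle\ge\langle q,g_j(u)\rangle-\frac{2\sigma}\alpha\ge\langle q,g_j(e)\rangle-\frac{2\sigma}\alpha\ge\frac\delta4-\frac{2\sigma}\alpha>0.$$
On the other hand,
$$e-u=(1-2\gamma D)(e-x_j)+\gamma D(e-x_{j-1})+\gamma D(e-x_{j+1})+\gamma g_j(x_j).$$
Hence $\langle q,e-u\rangle>0$, a contradiction.

The gradient of $\Phi$ is $6D$-Lipschitz, so each step decreases $\Phi$ by at least $\|\nabla\Phi\|^2/(12D)$. At most $4\delta^4N^4$ steps can have $\|\nabla\Phi\|>\sigma$, which proves (b). The same argument shows that a chain minimizing $\Phi$ has $\nabla\Phi=0$.

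(3) *Sliding.* Let $x$ and $y$ be fine chains with $\|\nabla\Phi\|\le\sigma$. Extend them by $0$ for $j<0$ and by $e$ for $j>N$. We claim that
$$x_j\preceq y_{j+k}\qquad\text{for all }j\text{ and all }k\ge\delta N.\tag{6}$$
This is clear for $k\ge N$. Suppose that it holds for $k+1$ but fails for some $k\ge\delta N$. Put
$$u_j=(1-\theta)y_{j+k+1}+\theta y_{j+k},$$
where $\theta\in[0,1)$ is the largest value for which $x_j\preceq u_j$ for all $j$. The inequalities with $j\le0$ or $j\ge N-k$ hold for every $\theta\in[0,1]$. So $u_j-x_j\in\partial C$ for some $0<j<N-k$. For a normal $q$ at this point,
$$\langle q,\Delta u_j-\Delta x_j\rangle\ge0,\qquad\langle q,g_j(u_j)-g_j(x_j)\rangle\le0.\tag{7}$$

For $i\in\{j+k,\,j+k+1\}$, we have
$$D\langle q,\Delta y_i\rangle\le\langle q,g_i(y_i)\rangle+\frac\sigma\alpha\le\langle q,g_j(u_j)\rangle-\frac{\delta k}{2N}+\frac{3\sigma}\alpha.$$
If $i<N$, the first inequality follows from approximate stationarity. If $i=N$, it follows from $\Delta y_N\preceq0\preceq g_N(e)$. The second inequality uses $g_i=g_j-\frac{\delta(i-j)}{2N}e$ and $\|y_i-u_j\|\le\sigma$.

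The same upper bound therefore holds for $D\langle q,\Delta u_j\rangle$. We also have $D\langle q,\Delta x_j\rangle\ge\langle q,g_j(x_j)\rangle-\sigma/\alpha$. Together with Eq. (7), this gives $\delta k/(2N)\le4\sigma/\alpha<\delta^2/2$, a contradiction.

(4) *Comparison with a global minimizer.* Let $x$ be as in (a), let $y$ minimize $\Phi$, and put $m=\delta N$. Eq. (6), applied to the pairs $(x,y)$, $(y,x)$ and $(y,y)$, puts both $x_j$ and $y_j$ in $[y_{j-m},y_{j+m}]$. Telescoping gives
$$\sum_{j=1}^{N-1}\|x_j-y_j\|\le\frac1\alpha\sum_{j=1}^{N-1}\langle e^*,y_{j+m}-y_{j-m}\rangle\le\frac{2m}\alpha.$$
Consider the chain that goes straight from $0$ to a minimizer of $H$ in $m$ steps, stays there, and goes to $e$ in the last $m$ steps. It shows that
$$\Phi(y)\le\frac{4m}{\alpha^2}+\frac{\delta N}{2\alpha^2}+\frac D{2m\alpha^2}=\frac{5m}{\alpha^2}.$$
Since $H$ is $(2/\alpha)$-Lipschitz, $\sum_jH(x_j)\le\Phi(y)+4m/\alpha^2\le9\delta N/\alpha^2$. This proves (a). ∎

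On the whole space, suitable endpoints can be computed.

**Theorem 3 (Unconstrained minimization).** *Let $(C,e)$ be $\alpha$-conditioned. Let $H$ be $C$-submodular on the whole space, with $L$-Lipschitz gradient and a global minimizer of norm at most $R$. Given $e,\alpha,L,R$ and $\varepsilon\le LR^2$, a deterministic algorithm finds a point with value at most $\min H+\varepsilon$ using $\mathrm{poly}(LR^2/\varepsilon,\,1/\alpha)$ evaluations of $H$ and $\nabla H$ and vector operations. It needs no other information on $C$.*

**Proof.** Rescale so that $L=R=1$, and let $\tilde H=H+\frac\varepsilon2\|x\|^2$. Put $u=e/\alpha$, so that the minimizer lies in $[-u,u]$. Define $F=\tilde H-\frac4{\alpha^2}\langle e,\cdot\rangle$. Since $\|\nabla\tilde H(u)\|\le3/\alpha$, every normal $q$ satisfies $\langle q,\nabla F(u)\rangle\le-1$.

Run gradient descent on $F$ from $u+e$. The initial sublevel set has polynomially bounded radius. An inverse polynomial step size therefore makes every move shorter than $\alpha/2$.

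The iterates remain in the interior of $u+C$. Indeed, suppose that a move from an interior point $x$ meets the boundary at $x'$, and let $q$ be a normal at $x'-u$. Eq. (5) gives $\langle q,\nabla F(x')\rangle\le-1$, hence $\langle q,\nabla F(x)\rangle<0$. The move then increases the positive quantity $\langle q,x-u\rangle$, a contradiction.

After polynomially many steps, we reach a point $b\succeq u$ with $\|\nabla F(b)\|\le4/\alpha$, which implies $\nabla\tilde H(b)\succeq0$. Symmetrically, we find $a\preceq-u$ with $\nabla\tilde H(a)\preceq0$.

The vector $b-a$ has polynomially bounded norm, and $C$ contains the ball of radius $2$ around it. After rescaling, Theorem 2 minimizes $\tilde H$ on $[a,b]$ within $\varepsilon/2$. We return the best point of the chain. ∎

## 5 Classification on Euclidean domains

We now show that convexity and cone-submodularity account for all tractable cases. Let $\mathcal X=\mathbb R^d$, and let $\mathcal F$ be any family of functions on powers of $\mathcal X$, each bounded below and with a Lipschitz gradient. We consider the instances
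$$H(x)=\sum_{i=1}^n\lambda_i\|x_i-z_i\|^2+\sum_{i,j}\kappa_{ij}\|x_i-x_j\|^2+\sum_tw_tf_t(x_{I_t}+a_t),\tag{8}$$
with rational weights $\lambda_i>0$ and $\kappa_{ij},w_t\ge0$, and arbitrary data $z_i$ and shifts $a_t$.

Up to additive constants, these are the instances built from translates of $\mathcal F\cup\{\|x\|^2,\|x-y\|^2\}$ in which every variable has a data term. Indeed, a shift in a coupling can be absorbed in the data terms. Hardness refers to a finite set of such translates.

In a gadget, we require a data term for every variable that is minimized out, so that gadgets are continuous. A data term of tiny weight can be added whenever one is missing. It is nonnegative and arbitrarily small on compact sets, so the proofs of Lemmas 1 and 2 remain valid. Singletons and translates of enforceable sets are now enforceable.

**Theorem 4 (Classification).** *At least one of the following holds.*

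*(a) There are a subspace $W\subset\mathbb R^d$ and a proper cone $C$ in $W$ such that every $f\in\mathcal F$ with $k$ arguments is the sum of a $C^k$-submodular function on $W^k$ and a convex function on $(W^\perp)^k$. In this case, every instance of Eq. (8) can be minimized within $\varepsilon$ with $\mathrm{poly}(n,LR^2/\varepsilon)$ evaluations, where $L$ and $R$ are as in Theorem 3.*

*(b) The problem in Eq. (8) is hard, with $L$ and $R$ polynomially bounded in $n$.*

**Proof.** Under the structure in (a), an instance splits into a convex function and a $C^n$-submodular function. If $(C,e)$ is $\alpha$-conditioned, then $C^n$ is $(\alpha/\sqrt n)$-conditioned around $(e,\dots,e)/\sqrt n$. Gradient descent and Theorem 3 give the algorithm.

We now assume that (b) fails, and construct the cone.

(1) *Jumps.* Call $v\ne0$ a *jump* if $\{0,v\}$ is enforceable. For jumps $v$ and $v'$, write $v\sim v'$ if $\{(0,0),(v,v')\}$ is enforceable. By translation, $-v$ is a jump whenever $v$ is, and $v\sim v'$ implies $-v\sim-v'$. Minimizing $\|(x-v/2)-(y-v'/2)\|^2$ on $\{0,v\}\times\{0,v'\}$ shows that
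$$\langle v,v'\rangle>0\ \Longrightarrow\ v\sim v'.\tag{9}$$
The relation $\sim$ is thus reflexive. It is symmetric, and transitive by Lemma 1(a).

If $v\sim-v$, then $S=\{(0,v),(v,0)\}$ is enforceable, and Lemma 2 applies with $c\big((x,y),(x',y')\big)=\|x-y'\|^2/\|v\|^2$. The resulting instances are copies of one fixed coercive gadget, so $L$ and $R$ are polynomially bounded, and (b) would hold.

Hence negation pairs up distinct equivalence classes. Choose one class from each pair, and let $\Sigma$ be their union. By Eq. (9), all inner products within $\Sigma$ are nonnegative. The closed convex cone $C$ generated by $\Sigma$ is therefore pointed. It is proper in its span $W$, which contains all jumps. If there are no jumps, we take $C=W=\{0\}$.

(2) *Proximal maps preserve the order.* Let $f\in\mathcal F$ have $k$ arguments. For small rational $\eta>0$, the map
$$T(x)=\arg\min_y\ \eta f(y)+\tfrac12\|y-x\|^2$$
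is single-valued and continuous.

Let $p$ have one block equal to some $v\in\Sigma$ and all other blocks zero. The set $\{x,x+p\}$ is enforceable. Adding a suitable data term in that block makes the optimal values for $x$ and $x+p$ equal. By Lemma 1(d), the set
$$\{(x,T(x)),\ (x+p,T(x+p))\}$$
is enforceable. After projection and translation, we see that every block of $T(x+p)-T(x)$ is either zero or a jump equivalent to $v$. Thus
$$T(x+p)-T(x)\in C^k.\tag{10}$$

The same argument with $f=\|y\|^2$ and any rational $\eta>0$ gives $v/(1+2\eta)\in\Sigma$. Finite sums of the vectors $p$ above are therefore dense in $C^k$. By telescoping and continuity, Eq. (10) holds for all $p\in C^k$.

Let $q$ belong to the dual of $C^k$ in $(\mathbb R^d)^k$, with $\langle p,q\rangle=0$. Since $T(x)=x-\eta\nabla f(T(x))$, Eq. (10) gives
$$\big\langle\nabla f(T(x+p))-\nabla f(T(x)),\,q\big\rangle\le0.$$
Letting $\eta\to0$ yields Eq. (5).

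For $q\in(W^\perp)^k$, both $q$ and $-q$ are allowed, so the derivative of $f$ in the direction $q$ is constant along $W^k$. Hence $f=f_1+f_2$, where $f_1$ is $C^k$-submodular on $W^k$ and $f_2$ is a function on $(W^\perp)^k$. Both are bounded below.

(3) *The function $f_2$ is convex.* Suppose not. Then $F=f_2+\lambda\|\cdot\|^2$ is nonconvex for small rational $\lambda>0$, and it grows superlinearly. Take a point where $F$ exceeds its convex envelope, and subtract from $F$ a linear function given by a subgradient of the envelope there. The point is then a convex combination of minimizers without being one. So for some $z$, the set $S_2$ of minimizers of $f_2+\lambda\|\cdot-z\|^2$ is nonconvex.

By Lemma 1(d), $S_1\times S_2$ is enforceable, where $S_1=\arg\min\,(f_1+\lambda\|\cdot\|^2)$. The Bunt–Motzkin theorem [6, Section 9.2] states that, for every closed nonconvex subset of a Euclidean space, some point has at least two nearest points in that subset. Choose such a point $z_2$ for $S_2$, and any $z_1\in S_1$. Minimizing the squared distance to $(z_1,z_2)$ gives an enforceable set with at least two points. It lies on a sphere and in a translate of $(W^\perp)^k$.

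Among its enforceable subsets with at least two points, choose one, $S$, of least affine dimension $r$. Every linear function is available on $S$, because on a sphere it agrees with a data term up to a constant. By Lemma 1(b) and minimality, every proper exposed face of $\mathrm{conv}(S)$ is a single point of $S$.

The relative boundary of $\mathrm{conv}(S)$ is therefore contained in $S$, so $S$ is a whole sphere in its affine hull. If $r\ge2$, intersecting $S$ with a small translate inside this hull gives an enforceable sphere of affine dimension $r-1$, which contradicts minimality.

Thus $r=1$, and $S$ consists of two points. Projecting on a block where they differ gives a jump in $W^\perp$. This is impossible, since all jumps lie in $W$. ∎

**Corollary 1 (Scalar variables).** *For $d=1$, the problem in Eq. (8) is hard unless all functions of $\mathcal F$ are convex or all are submodular.*

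**Proof.** Either $W=\{0\}$, or $W=\mathbb R$ and $C=\pm\mathbb R_+$. ∎

In particular, sums of convex and submodular terms, for which [2] proposes a relaxation, become hard as soon as the family has one nonconvex member and one non-submodular member.

For vector variables, the new tractable classes extend exactly to the hardness threshold.

**Corollary 2 (A sharp threshold).** *Let $d\ge2$. Let $\mathcal F_\beta$ consist of the functions $(t,y)\mapsto\|y\|^2+\varphi(t,y)$ on $\mathbb R\times\mathbb R^{d-1}$, where $\varphi$ is bounded below and has a $\beta$-Lipschitz gradient. Then case (a) of Theorem 4 holds for $\beta\le1$, and case (b) holds for every $\beta>1$.*

**Proof.** For $\beta\le1$, use the second-order cone as in Section 4.2.

Let $\beta>1$. Every symmetric matrix of operator norm at most $\beta$ is the Hessian at $0$ of an admissible $\varphi$, namely a sum of cosines along its eigenvectors. The Hessians of $\mathcal F_\beta$ thus fill a neighborhood of the identity matrix $I$.

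Suppose that the structure in (a) holds. Since $\mathcal F_\beta$ has nonconvex members, $C\ne\{0\}$. Since $d\ge2$, there are nonzero orthogonal vectors $p\in C$ and $q$ in the dual of $C$ in $\mathbb R^d$. For small $\eta>0$, the Hessian $I+\eta(pq^\top+qp^\top)$ violates Eq. (5), a contradiction. ∎

## 6 Discussion

For continuous functions on compact domains, tractability is decided by whether symmetric problems have symmetric solutions, and one convex relaxation then suffices. For the smooth Euclidean problems of Section 5, the underlying structure is an order preserved by the gradient flow. The lattice operations of classical submodularity are not needed. Several questions remain open.

- **Rates.** The exponents in Theorem 2 are large and have not been optimized. For the orthant, the algorithms of [1, 2] are much faster. We do not know the optimal rate for other cones.
- **Nonsmooth functions.** Theorem 1 needs only continuity, but Theorems 2–4 use Lipschitz gradients. It would be useful to minimize cone-submodular functions without this assumption.
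- **Other couplings.** Theorem 4 assumes that quadratic couplings are present. For other couplings on compact domains, Theorem 1 gives a criterion but no geometric description.
- **Recovering solutions.** In the Lipschitz case of Theorem 1, the optimal value is obtained in time polynomial in $1/\varepsilon$, whereas our general rounding procedure is polynomial only for fixed $\varepsilon$.
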